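# Learning Measurement Models: A Short Proof of Correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva, Scheines, Glymour and Spirtes (2003) gave a procedure that recovers from a covariance matrix all pure measurement models with at least three indicators per latent variable, however the latents are related. This paper gives a short, self-contained proof of their theorem. Differentiating a tetrad constraint with respect to one edge coefficient replaces an observed variable by one of its ancestors. Two such derivatives identify the common factor of four variables, and the rest is counting. The published statement needs three corrections for exceptional graphs. I prove the corrected statement and show by example that the uncorrected one fails in each of the three respects.

## 1 Introduction

A scientist who studies anxiety or industrialization works with indicators of these quantities, and indicators are seldom clean. One may respond to two latent causes, or influence another, or share a source of error with it. Before asking how the latents are related, one would like to know how many there are and which indicators measure them purely. The main theorem of Silva et al. (2003), their Theorem 2, says that a search based on tetrad constraints answers both questions. It requires linear measurements and three pure indicators per latent, but no particular form for the relations among the latents.

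The difficulty lies in passing from a constraint on covariances to a fact about the graph. For fully linear models this is done with the Tetrad Representation Theorem (Spirtes et al., 2000), as in Silva et al. (2006); Silva (2010) summarizes the argument. The proof of that theorem was simplified by Shafer et al. (1993). Sullivant et al. (2010) derive it from the Gessel–Viennot–Lindström lemma and Menger's theorem. It concerns constraints that survive variation of all parameters, including those relating the latents, so it does not directly cover an arbitrary fixed latent distribution. The non-linear extension of Spirtes (2013) likewise needs a rank-faithfulness assumption before a constraint can be read back into the graph.

The closest earlier work is that of Silva and Scheines (2005a, 2005b). They allow non-linear latents, treat constraints as polynomial identities in the measurement parameters, and exclude ancestral configurations through a series of lemmas. I take the polynomial viewpoint from them, and also the idea of testing partial correlations given every observed variable. The contradiction that ends Lemma 3 is the one Silva et al. (2003) sketch for the linear case.

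The simplification here is Lemma 2. It differentiates at a lowest common ancestor, and so handles cross-loadings, correlated errors and edges between indicators in one calculation. It needs no theorem about treks or choke points, and no classification of ancestral configurations.

The three corrections are these.

1. The procedure takes for granted that two pure indicators of a latent belong to some one-factor set of four variables. This can fail only for a three-variable cluster whose latent is uncorrelated with all other latents. I assume it explicitly, since without it no algorithm can be correct in general.
2. If the graph has both four pairwise uncorrelated latents and an edge between observed variables, one test must be slightly widened. For all other graphs the proof covers the test as published.
3. The "maximum clique" used in purification must be maximum among the cliques that can be purified.

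These corrections concern the conference paper. It defers its proofs to a technical report that I have not been able to consult, and which may contain further provisions. My account of the proofs in the 2005 and 2006 papers is partly from memory. No result from any of these works is used below.

## 2 The Set-Up

### 2.1 Definitions

**Definition 1 (Linear latent variable graph)** *A linear latent variable graph $G$ is a DAG on latent variables $\mathbf L$, error nodes $\epsilon$ and observed variables $\mathbf O$. Latents have only latent parents, and error nodes have no parents. Each observed $X$ has at least one latent parent and satisfies*
$$X=\sum_{P\to X}\lambda_{PX}P+e_X .$$
*The error nodes and the noise terms $e_X$ are independent of one another and of $\mathbf L$.*

Throughout, *ancestry ignores the edges between latents*, and each vertex is its own ancestor. With this convention every child is observed.

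The *source* $\eta_V$ of a vertex $V$ is $e_V$ if $V$ is observed, and $V$ itself otherwise. Let $t_{VZ}$ be the sum, over directed paths from $V$ to $Z$, of the products of their coefficients, with $t_{VV}=1$. This polynomial is non-zero exactly when $V$ is an ancestor of $Z$. Repeated substitution gives the usual path expansion (Wright, 1934):
$$Z=\sum_V t_{VZ}\,\eta_V. \tag{1}$$

**Definition 2 (Solution)** *A solution is a family of sets $C_L\subseteq\mathbf O$, one for each latent $L$ and each of size at least three, such that*

- *(S1) $L$ is the only latent ancestor of each member of $C_L$;*
- *(S2) no two variables in $\bigcup_L C_L$ have a common non-latent ancestor.*

*The sets $C_L$ are called clusters, and $\mathbf{G_S}$ is the set of all solutions.*

These are the solution graphs of Silva et al. (2003). Their definition asks that $L$ d-separate each $X\in C_L$ from the other latents and retained variables, where paths through deleted variables still count (see their footnote 3).

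To see the equivalence, note that given $L$, every path with an observed collider is blocked. Any other path from $X$ either climbs directly to a latent ancestor of $X$, or avoids the latents and passes through a common ancestor of its ends. Thus (S1) and (S2) block all the relevant paths, and a violation of either supplies an open one.

Their relation $=_{MM}$ is equality up to the names of the latents, that is, equality of the families of clusters.

Write $\sigma_{XY}$ for covariance. Say that $W$ *screens off* $X$ from $Y$ if $\sigma_{XY}=\sigma_{XW}\sigma_{WY}/\sigma_{WW}$, so that the partial correlation given $W$ vanishes.

**Definition 3 (Quartet)** *Four observed variables $X,Y,U,V$ form a quartet if none of them screens off two of the others and*
$$\sigma_{XY}\sigma_{UV}=\sigma_{XU}\sigma_{YV}=\sigma_{XV}\sigma_{YU}. \tag{2}$$

This is the original condition $TetradScore=3$. All six covariances in a quartet are non-zero: if $\sigma_{XY}=0$, then $\sigma_{XU}\sigma_{YV}=0$, and $U$ or $V$ screens off $X$ from $Y$.

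### 2.2 Assumptions

Fix the joint distribution of the sources. By (1), covariances are then polynomials in the coefficients $\lambda$. Let $\Sigma$ be the covariance matrix of $\mathbf O$ at the true coefficients. The assumptions are:

- **(A1)** $G$ is purifiable, meaning that $\mathbf{G_S}\neq\emptyset$. The sources have finite positive variances, and no two latents are perfectly correlated.
- **(A2)** A covariance, a partial covariance given one variable, or a tetrad difference among observed variables vanishes in $\Sigma$ only if it vanishes for all $\lambda$.
- **(A3)** Any two variables in the same cluster of a solution belong to a common quartet.

Assumption (A2) is the "probability 1" of the original theorem. It excludes only the zeros of finitely many non-zero polynomials, a Lebesgue null set, whatever the distribution of the latents. It also follows from faithfulness with respect to these constraints. From now on, *equations between covariances are identities in $\lambda$*. They may be differentiated, specialized, and divided by non-zero polynomials.

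Assumption (A3) is the first correction. Section 5 shows that it is necessary for the conclusion, and automatic when each latent is correlated with some other latent.

Scale the latents to unit variance and write $\phi_{LL'}$ for their correlations.

## 3 Equivalence classes

The output of the search is a *measurement pattern*. It has latents of its own, directed edges from these to observed variables, undirected *links* between its latents, and undirected edges between observed variables.

A pattern represents the class of graphs whose solutions all appear in it. A solution *appears* if its measurement model is a subgraph of the pattern after the latents are renamed. A pattern may have more latents than $G$, and their sets of children may overlap.

## 4 The algorithm and its guarantees

### 4.1 Clustering and impurity identification

The procedure rests on the test in Table 1.

> **Table 1: $Unclustered(A,B)$, for disjoint triples $A,B\subseteq\mathbf O$.**
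>
> Return true if every member of $A$ is uncorrelated with every member of $B$. Otherwise return true exactly when all of the following hold.
>
> (U1) Any two of the six variables are correlated, and are not screened off by any third variable $Z$.
>
> (U2) The constraints (2) hold in $A\cup\{Y\}$ and $B\cup\{X\}$ for all $X\in A$, $Y\in B$.
>
> (U3) $\sigma_{XY}\sigma_{X'Y'}=\sigma_{XY'}\sigma_{X'Y}\neq\sigma_{XX'}\sigma_{YY'}$ for all distinct $X,X'\in A$ and distinct $Y,Y'\in B$.

In the *published* test, $Z$ ranges over $A\cup B$. In the *wide* test it ranges over $\mathbf O$, which costs $O(|\mathbf O|^3)$ checks in total.

**Theorems 1 and 2 hold with the wide test for every graph satisfying (A1)–(A3). They also hold with the published test, unless $G$ has both four pairwise uncorrelated latents and an edge between observed variables.** In that one case, the wide test is understood.

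Call two observed variables *separated* if they are uncorrelated, or lie on opposite sides of two triples that pass the test. Call any other pair *solid* if it belongs to a quartet, and *dotted* if it does not. Then FindMeasurementPattern does the following:

1. For each maximal clique of solid pairs, it creates a latent whose children are the members of the clique.
2. It joins each dotted pair by an undirected edge.
3. It links two latents if a triple of children of one and a triple of children of the other pass the test.

**Theorem 1** *Under (A1)–(A3), every solution of $G$ appears in the pattern returned by FindMeasurementPattern. Thus $G$ belongs to the class that the pattern represents.*

### 4.2 Purification

The original paper defines the purifications of a pattern by analogy with those of a graph. Here is an explicit version.

**Definition 4 (Purification of a pattern)** *A candidate is a family of disjoint clusters $C_1,\dots,C_m\subseteq\mathbf O$, each of size at least three, such that*

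- *there are pairwise linked latents $T_1,\dots,T_m$ with $T_i$ a parent of every member of $C_i$;*
- *no undirected edge joins two retained variables;*
- *variables in different clusters share no parent in the pattern.*

*A purification is a candidate with $m$ as large as possible. The set of purifications is $\mathbf{MM_{Pure}}$.*

Maximizing over candidates is the third correction. If some maximum clique of the pattern's latents carries a candidate, this agrees with the literal wording. If none does, the literal wording returns nothing.

**Theorem 2** *Under (A1)–(A3), $\mathbf{MM_{Pure}}=_{MM}\mathbf{G_S}$.*

**Corollary 1** *Two linear latent variable graphs that satisfy (A1)–(A3) and generate the same $\Sigma$ have the same solutions.*

## 5 Proofs

The first lemma shows that certain expressions are non-zero by evaluating them at one point.

**Lemma 1** *Let $X$ and $Y$ be distinct observed variables.*

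*(a) If they have a common ancestor, then $\sigma_{XY}\ne0$.*

*(b) If they have latent parents $L$ and $L'$, possibly equal, with $\phi_{LL'}\neq0$, then no non-latent vertex $Z\notin\{X,Y\}$ screens them off.*

*Proof.* (a) Choose paths from a common ancestor $W$ to $X$ and to $Y$. Give their edges coefficient 1, and all other edges coefficient 0. Only $W$ can be a latent on these paths. So $X$ and $Y$ become non-negative combinations of uncorrelated sources, both involving $\eta_W$, and $\sigma_{XY}>0$.

(b) Give $L\to X$ and $L'\to Y$ coefficient 1, and all other edges coefficient 0. Then $\sigma_{XY}=\phi_{LL'}\neq0$, while $\sigma_{XZ}=0$. ∎

A *fork* of a quartet is an ancestor of at least two of its members. A fork is *lowest* if none of its children is a fork. From any fork one can descend to a lowest one.

**Lemma 2** *A lowest fork of a quartet screens off every pair in the quartet. In particular, it is not a member of the quartet.*

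*Proof.* A directed path uses an edge $W\to W'$ at most once, so (1) gives, for every vertex $Z$,
$$\frac{\partial Z}{\partial\lambda_{WW'}}=\sum_V t_{VW}\,t_{W'Z}\,\eta_V=t_{W'Z}\,W. \tag{3}$$

Let the quartet be $\{X,Y,U,V\}$, with the lowest fork $W$ an ancestor of $X$ and $Y$. I claim that
$$\sigma_{xy}\sigma_{UV}=\sigma_{xU}\sigma_{yV}=\sigma_{xV}\sigma_{yU}\qquad\text{for all }x\in\{X,W\},\ y\in\{Y,W\}. \tag{4}$$
For $(x,y)=(X,Y)$ this is (2). If $X\ne W$, let $W\to W'$ begin a path to $X$. The vertex $W'$ is not a fork, so it is not an ancestor of $Y$, $U$ or $V$. By acyclicity it is not an ancestor of $W$. By (3), differentiating in $\lambda_{WW'}$ therefore just replaces $X$ by $t_{W'X}W$ in each product, and the non-zero factor $t_{W'X}$ cancels. The same argument replaces $Y$ by $W$, whether or not $X$ has been replaced. This proves (4).

The case $(W,W)$ reads $\sigma_{UV}=\sigma_{UW}\sigma_{WV}/\sigma_{WW}$. So $W$ screens off $U$ from $V$, and $\sigma_{UW},\sigma_{WV}\neq0$. Substituting this into the case $(X,W)$ and cancelling shows that $W$ screens off $X$ from $U$ and from $V$. The case $(W,Y)$ does the same for $Y$. Finally,
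$$\sigma_{XY}=\frac{\sigma_{XU}\sigma_{YV}}{\sigma_{UV}}=\frac{\sigma_{XW}\sigma_{WY}}{\sigma_{WW}}. \qquad ∎$$

**Lemma 3** *Separated variables have no common ancestor.*

*Proof.* Suppose that $X$ and $Y$ are separated and have a common ancestor $W$. They are correlated by Lemma 1(a), so (U1)–(U3) hold for some $A\ni X$ and $B\ni Y$. Hence $A\cup\{Y\}$ and $B\cup\{X\}$ are quartets, and $W$ is a fork of both.

Neither quartet has an observed fork. Otherwise it would have an observed lowest fork $Z$, which by Lemma 2 lies outside it and screens off all its pairs. The wide test forbids this. With the published test, Lemma 1(b) would give four pairwise uncorrelated latent parents, and $Z$ would have an observed child. That is the excluded case.

All children are observed, so $W$ is a lowest fork of both quartets. Take $X'\in A\setminus\{X\}$ and $Y'\in B\setminus\{Y\}$. By Lemma 2,
$$\sigma_{XX'}\sigma_{YY'}=\frac{\sigma_{XW}\,\sigma_{X'W}\,\sigma_{YW}\,\sigma_{Y'W}}{\sigma_{WW}^2}=\sigma_{XY'}\sigma_{X'Y},$$
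contradicting (U3). ∎

**Proof of Theorem 1.** It suffices to show that every solution is a candidate. For $X\in C_L$ put $a_X=t_{LX}\neq0$. By (1), (S1) and (S2), distinct variables $X\in C_L$ and $Y\in C_{L'}$ satisfy
$$\sigma_{XY}=a_Xa_Y\phi_{LL'}. \tag{5}$$

Any triples $A\subseteq C_L$ and $B\subseteq C_{L'}$ with $L\neq L'$ pass the test. This is immediate if $\phi=\phi_{LL'}$ is zero. Otherwise (U1) follows from (5) and Lemma 1(b). After division by the four factors $a$, the three products in (U2) are $\phi,\phi,\phi$, and those in (U3) are $\phi^2,\phi^2,1$, with $\phi^2\neq1$.

So pairs from different clusters are separated. Pairs within a cluster are solid, by Lemma 3 and (A3). Extend each $C_L$ to a maximal solid clique. The corresponding latents are distinct and pairwise linked, no retained pair is dotted, and no solid clique meets two clusters. Thus the solution is a candidate. ∎

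**Proof of Theorem 2.** Let $C_1,\dots,C_m$ be a candidate. A pair from different clusters is not dotted. It is not solid either, since it would then share a parent in the pattern. So it is separated, and by Lemma 3 it has no common ancestor.

The clusters therefore have disjoint, non-empty sets of latent ancestors, and $m\le|\mathbf L|$. Solutions exist and are candidates attaining this bound. Hence the purifications are exactly the candidates with $m=|\mathbf L|$, and they include every solution.

Conversely, let $m=|\mathbf L|$. Each cluster then has exactly one latent ancestor, which must be a parent of all its members. This gives (S1), and (S2) is already known for pairs from different clusters.

A pair $X,Y$ in the same cluster is solid, so it lies in a quartet. From a common non-latent ancestor we could descend to a non-latent lowest fork of that quartet. By Lemma 2, this fork would differ from $X$ and $Y$ and screen them off, contradicting Lemma 1(b). So (S2) holds, and the candidate is a solution. ∎

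Corollary 1 follows because the output of the procedure with the wide test depends only on $\Sigma$.

**Remark 1 (on A3).** If (A3) fails, two variables in a cluster of some solution are not solid, and both theorems fail. The assumption is therefore necessary.

It is also nearly automatic. By (5) and Lemma 1(b), three members of $C_L$ form a quartet with any fourth member of $C_L$, and with any member of a cluster $C_{L'}$ for which $\phi_{LL'}\ne0$. So (A3) concerns only three-variable clusters of latents that are uncorrelated with all others.

**Remark 2 (on the published test).** The original paper claims that variables separated by its test have no common *parent*. This holds for every graph. Let $W$ be a common parent of $X$ and $Y$ in the proof of Lemma 3. Keeping only the edges $W\to X$ and $W\to Y$ shows that no observed $Z\notin\{W,X,Y\}$ screens off $X$ from $Y$. By Lemma 2, $W$ is then itself a lowest fork of both quartets, and the same contradiction follows.

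## 6 Counterexamples

These examples are not needed for the proof. They show why the statement takes the form it does. In all of them the coefficients are generic, and the sources may be taken Gaussian.

**Example 1: without (A3), Corollary 1 is false.** Let a single latent have children $X_1,\dots,X_4$ with loadings $a_1,\dots,a_4$. Let an error node add a small covariance $w$ to the pair $X_1,X_2$. The solutions are $\{X_1,X_3,X_4\}$ and $\{X_2,X_3,X_4\}$.

Put $s^2=1+w/(a_1a_2)$. A second model has loadings $sa_1,\ sa_2,\ a_3/s,\ a_4/s$, and its error node adds covariance $a_3a_4(1-s^{-2})$ to the pair $X_3,X_4$ instead. After a small adjustment of the noise variances it generates the same $\Sigma$. Its solutions are $\{X_1,X_2,X_3\}$ and $\{X_1,X_2,X_4\}$.

The construction works on an open set of parameters, and both models satisfy (A1) and (A2). No procedure that sees only $\Sigma$ can be right about both.

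**Example 2: the published test and the maximum clique.** Take independent latents $L_0,\dots,L_4$. Give $L_i$ a triple $P_i$ of pure children and a fourth child $X_i$. Below, $i$ and $j$ range over $1,\dots,4$. Form two graphs:

- $G$ has the additional edges $X_0\to X_i$.
- $G'$ has instead one error node with children $X_1,\dots,X_4$ and, for each $i$, an error node $\epsilon_i$ with children $X_0$ and $X_i$.

Both satisfy (A1)–(A3). With the published test they have the same pattern, for the following reasons.

- The five sets $P_0\cup\{X_0\},\dots,P_4\cup\{X_4\}$ and the set $\{X_1,\dots,X_4\}$ are quartets, each with a common parent. Their pairs are solid by Remark 2.
- Each $X_i$ is separated from $P_0$. In $G'$ they are uncorrelated. In $G$, any three of $X_1,\dots,X_4$ behave as pure indicators of $X_0$, and pass the published test against $P_0$.
- Each pair $X_0,X_i$ is correlated and lies in no quartet, so it is dotted. In $G$, the variable $X_0$ would screen off $X_i$ from the other two members. In $G'$, those members would both be among the $X_j$, and the lowest fork $\epsilon_i$ would fail to screen them off.
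- All other pairs are uncorrelated.

The pattern thus has six latents. They are pairwise linked, since $P_i$ is uncorrelated with the three $X_j$ having $j\neq i$.

Now $P_0,\ P_1\cup\{X_1\},\ P_2,\ P_3,\ P_4$ is a solution of $G'$. It is not a solution of $G$, where $L_0$ is an ancestor of $X_1$. So no definition of purification that uses only this pattern can be right for both graphs. The wide test tells them apart.

For $G'$ the two tests give the same pattern. Its only maximum clique has six latents, whereas $G'$ has five. This is why Definition 4 maximizes over candidates.

**Example 3: parents outside the chosen clique matter.** Let two correlated latents have children $X_1,X_2,X_3$ and $Y_1,\dots,Y_4$ respectively. Let $Z$ be a child of both, and let $Z$ share an error node with $Y_4$. The maximal solid cliques are
$$\{Z,X_1,X_2,X_3\},\qquad\{Z,Y_1,Y_2,Y_3\},\qquad\{Y_1,Y_2,Y_3,Y_4\}.$$
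The first and third are linked. If the second were simply discarded, the impure family $\{Z,X_1,X_2,X_3\},\{Y_1,Y_2,Y_3\}$ would be accepted. The last condition on candidates in Definition 4 prevents this.

## 7 Future Work

Lemma 2 makes no use of purifiability, so it may also shorten the analysis of procedures that keep impure indicators, such as that of Silva (2010). A version for larger minors, with a set of ancestors in place of a single fork, would be useful for indicators of several latents. Finally, the theorems concern the population covariance matrix. A quantitative form of Lemma 2 would be a first step toward guarantees for finite samples.

## References

Shafer, G., Kogan, A. and Spirtes, P. (1993). A generalization of the tetrad representation theorem. Technical report.

Silva, R. (2010). Measuring latent causal structure. arXiv:1001.1079.

Silva, R. and Scheines, R. (2005a). New d-separation identification results for learning continuous latent variable models. *International Conference on Machine Learning*.

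Silva, R. and Scheines, R. (2005b). Generalized measurement models. Technical Report CMU-CALD-05-108, Carnegie Mellon University.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2003). Learning measurement models for unobserved variables. *Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2516.

Silva, R., Scheines, R., Glymour, C. and Spirtes, P. (2006). Learning the structure of linear latent variable models. *Journal of Machine Learning Research* 7, 191–246.

Spirtes, P. (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. arXiv:1309.7004.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 1665–1685.

Wright, S. (1934). The method of path coefficients. *Annals of Mathematical Statistics* 5, 161–215.
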